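\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sq}{\blacksquare}

\title{Two-phase Stokes flow can simulate any linear system:\\ limits of viscosity-robust solvers and of Schur complement preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Stokes flow in a square or a cube is considered for a viscosity that takes two values and is constant on the cells of a uniform grid. Such flows are shown to simulate arbitrary linear systems. A system of order $n$ with $b$-bit entries is encoded in a planar viscosity pattern with $O(n^2b^2)$ cells. If it has at most $m\ge n$ nonzero entries, it is also encoded in a three-dimensional pattern with $O((mb)^{3/2})$ cells. The solution of a nonsingular system can be read from the velocity, with relative error $\epsilon$, once the viscosity contrast exceeds a fixed polynomial in the size, the condition number and $1/\epsilon$. This holds for the lowest-order weak Galerkin scheme, and also for the differential equation in gradient or strain-rate form. Hence a solver that costs $N^\alpha$ on $N$ elements for all such patterns would solve all dense systems at cost $n^{2\alpha}$ (two dimensions) or all sparse systems at cost $m^{3\alpha/2}$ (three dimensions). Here $\alpha\ge1$, and factors polylogarithmic in size, contrast, condition number and accuracy are omitted. For the planar weak Galerkin scheme an unconditional bound is also proved. On one periodic pattern, every Schur complement preconditioner made of a fixed number of weighted mass and graph Laplacian solves, added together, has condition number at least proportional to the contrast. No correction of rank $o(N)$ changes this.

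\medskip
\noindent\textbf{Keywords:} Stokes flow, Variable viscosity, Compatibility condition, Preconditioning, Weak Galerkin, Computational complexity.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 65N30, 65F08, 65Y20, 68Q17, 76D07

\section{Introduction}

We study whether Stokes problems can be solved at a nearly linear cost that does not depend on the viscosity. Let $\Omega=(0,M)^d$, $d=2,3$, be divided into $M^d$ unit \emph{cells}. Up to scaling, this is the unit square or cube with a uniform grid. The flow satisfies
\begin{equation}\label{stokes}
-\nabla\cdot(\mu\nabla\V u)+\nabla p=\V f,\qquad \nabla\cdot\V u=0\quad\text{in }\Omega,\qquad \V u=\V 0\quad\text{on }\partial\Omega,
\end{equation}
or the strain-rate form of these equations, in which $\nabla\V u$ is replaced by $\nabla\V u+\nabla\V u^T$. A \emph{pattern} declares each cell either \emph{soft} or \emph{stiff}. The viscosity is $\mu=1$ on soft cells and $\mu=\Lambda$ on stiff cells, where $\Lambda\ge1$ is the \emph{contrast}.

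For constant viscosity, block preconditioners based on the pressure mass matrix give mesh-independent convergence \cite{SW}. Huang and Wang \cite{HW} analyzed them for the lowest-order weak Galerkin (WG) scheme. The discrete Dirichlet problem is singular, and it is solvable only if the boundary data satisfy one linear compatibility condition. They removed the singularity by a general rank-one term and, for suitable choices of that term, obtained MINRES and GMRES bounds independent of the mesh size and of $\mu$. The independence of $\mu$ comes from a rescaling, which requires $\mu$ to be constant. Still for constant $\mu$, adding a weighted pressure Laplacian solve gives robustness for large classes of domains \cite{Sande,Xin}.

Variable viscosity is much less understood, although it is essential in mantle convection and multiphase flow. Olshanskii and Reusken \cite{OR} proved that a viscosity-weighted mass matrix is robust in the contrast for a fixed pair of subdomains. For general viscosities, the known bounds for this preconditioner depend on $\mu$ \cite{GO}. Weighted BFBT \cite{RSG} and augmented Lagrangian methods \cite{SSW} perform well on high-contrast benchmarks, but to our knowledge no method has a nearly linear cost guarantee for all patterns. Discrete scalar diffusion problems do have such a guarantee, by the work of Spielman and Teng \cite{ST}. It is natural to hope for the same for Stokes flow.

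In this work we identify an obstruction. It comes from the compatibility condition studied in \cite{HW}. A soft region enclosed by stiff bodies poses a singular Dirichlet problem of its own, and its compatibility condition is a linear equation for the velocities of those bodies. We arrange the cells so that these equations form any prescribed linear system. With $N$ denoting the number of mesh elements, the results are as follows.

\begin{enumerate}
\item A system $G\V x=\V g$ of order $n$, with $b$-bit entries and at most $m\ge n$ nonzeros, is encoded in a pattern with $N=O(n^2b^2)$ for $d=2$ and $N=O((mb)^{3/2})$ for $d=3$. A constant force acts on one cell. If the system is solvable, ratios of mean velocities in marked cells solve it up to a residual of order $\Lambda^{-1/4}$, times a polynomial in $N$ and $\|\V x\|_\infty$ (Theorem~\ref{thm:main}). This holds for the WG scheme and for both forms of the differential equation, so it is not an artifact of a discretization.
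\item Up to logarithmic factors, a solver of cost $N^\alpha$, $\alpha\ge1$, for all patterns and contrasts gives a dense solver of cost $n^{2\alpha}$ if $d=2$, and a sparse solver of cost $m^{3\alpha/2}$ if $d=3$ (Corollary~\ref{cor:cost}). In the plane this matches the cost of nested dissection. A viscosity-robust Schur complement preconditioner of nearly linear cost would give these conclusions with $\alpha=1$ (Proposition~\ref{pro:minres}).
\item For the planar WG scheme there is a periodic pattern on which all preconditioners that add a fixed number of mass and graph Laplacian solves have condition number at least $c\Lambda$. The weights are arbitrary, and corrections of rank up to a small multiple of $N$ are allowed (Theorem~\ref{thm:network}).
\end{enumerate}
The second result is a reduction: it rules out a fast Stokes solver only if general linear systems have no correspondingly fast solver. The first and third need no such hypothesis.

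Reductions from general to structured linear systems were developed by Kyng and Zhang \cite{KZ}, whose examples include truss stiffness matrices. Augenstein \cite{Aug} recently gave one for Maxwell's equations. In homogenization theory, Camar-Eddine and Seppecher \cite{CS} showed that high-contrast elastic composites in three dimensions can approximate essentially arbitrary nonnegative objective quadratic energies. That theorem is qualitative, whereas a cost comparison needs tight control of the number of cells. In the present setting the mesh is uniform, the only datum is one bit per cell, and the WG velocity block is easy to invert for every pattern.

The paper is organized as follows. Section~\ref{sec:wg} describes the discretization and the basic mechanism. Sections~\ref{sec:2d} and~\ref{sec:3d} construct the patterns in two and three dimensions. Section~\ref{sec:main} treats finite contrast and proves the main theorem. Section~\ref{sec:prec} concerns block preconditioning, and Section~\ref{sec:concl} contains conclusions. One technical proof is given in the appendix.

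\section{Weak Galerkin discretization}\label{sec:wg}

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. A union of cells is called \emph{connected} if its cells can be linked through common $(d-1)$-dimensional faces. Contact along a lower-dimensional set does not count. A \emph{chamber} is a connected component of the soft cells.

\subsection{The scheme and its regularization}

Each cell is divided into $d!$ simplices in the standard way, so that $N=d!\,M^d$. A WG velocity $\V v$ consists of a vector $\V v_K^\circ$ for each element $K$ and a vector $\V v_e^\partial$ for each facet $e$, with $\V v_e^\partial=\V 0$ on $\partial\Omega$. The weak gradient of a component $v$ is the member of the Raviart--Thomas space $RT_0(K)$ that satisfies
\[
(\nabla_wv,\boldsymbol\tau)_K=\sum_{e\subset\partial K}(v_e^\partial-v_K^\circ)\int_e\boldsymbol\tau\cdot\V n\qquad\text{for all }\boldsymbol\tau\in RT_0(K).
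\]
Since the facet fluxes are degrees of freedom for $RT_0(K)$,
\begin{equation}\label{equiv}
c\sum_{e\subset\partial K}|\V v_e^\partial-\V v_K^\circ|^2\le\|\nabla_w\V v\|_K^2\le C\sum_{e\subset\partial K}|\V v_e^\partial-\V v_K^\circ|^2 .
\end{equation}
Let $R_h\V v$ be the Raviart--Thomas field with the same normal components as $\V v^\partial$, and define
\[
\V v^TA\V v=\sum_K\mu_K\|\nabla_w\V v\|_K^2,\qquad (B\V v)_K=\sum_{e\subset\partial K}|e|\,\V v_e^\partial\cdot\V n,\qquad \V b_1^T\V v=(\V f,R_h\V v).
\]
The null space of $B^T$ is spanned by the constant vector $\V 1$. Following \cite{HW}, we choose $\rho>0$ and $\V w$ with $\V w^T\V 1\ne0$, and consider
\begin{equation}\label{system}
\begin{bmatrix}A&-B^T\\-B&-\rho\V w\V w^T\end{bmatrix}\begin{bmatrix}\V u\\ \V p\end{bmatrix}=\begin{bmatrix}\V b_1\\ \V 0\end{bmatrix},\qquad S=\rho\V w\V w^T+BA^{-1}B^T .
\end{equation}
Testing the second equation with $\V 1$ gives $\V w^T\V p=0$. Thus $B\V u=\V 0$, and $\V u$ does not depend on $\rho$ or $\V w$. In the same way, $S\V p=\V z$ with $\V z\perp\V 1$ implies $BA^{-1}B^T\V p=\V z$, so that
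\begin{equation}\label{dual}
\V z^TS^{-1}\V z=\min\{\V v^TA\V v:\ B\V v=\V z\}\qquad\text{for }\V z\perp\V 1 .
\end{equation}

We treat three \emph{models} together: the WG scheme, problem \eqref{stokes}, and its strain-rate form. In these models, let $D\V v$ stand for $\nabla_w\V v$, $\nabla\V v$ and $(\nabla\V v+\nabla\V v^T)/\sqrt2$, respectively. Let $\mathcal V$ be the null space of $B$ in the first model, and the space of divergence-free fields in $H_0^1(\Omega)^d$ in the other two. For WG fields, integrals over faces refer to $\V v^\partial$ and integrals over cells refer to $R_h\V v$. In each model the velocity is the field $\V u\in\mathcal V$ with
\begin{equation}\label{weak}
a(\V u,\V v):=\int_\Omega\mu\,D\V u:D\V v=\int_\Omega\V f\cdot\V v\qquad\text{for all }\V v\in\mathcal V .
\end{equation}
Let $E(\V v)$ be the $L^2$ norm of $D\V v$ over the stiff cells, so that $\Lambda E(\V v)^2\le a(\V v,\V v)$. For a cell $Q$, let $\xi_Q(\V v)=\int_Qv_1$ be the mean of the first velocity component.

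\subsection{Compatibility and rigidity}

\begin{lem}\label{lem:compat}
Let $\omega$ be a connected union of $k$ cells. Prescribe $\V v^\partial$ on $\partial\omega$ and a number $z_K$ on each element of $\omega$, all bounded by $U$. Then $\V v$ has a WG extension to $\omega$ with $(B\V v)_K=z_K$ if and only if $\int_{\partial\omega}\V v\cdot\V n=\sum_Kz_K$. In that case the extension can be chosen bounded by $CkU$.
\end{lem}

\begin{proof}
Necessity follows by summing over the elements. For sufficiency, take a spanning tree of the adjacency graph of the elements, and set all interior unknowns to zero except the normal components on the facets of the tree. Determine these from the leaves to the root. The equation at the root holds by the compatibility condition, and each flux is a partial sum of the data.
\end{proof}

For a given $\V v\in\mathcal V$, we write $\gamma\doteq\gamma'$ if $|\gamma-\gamma'|\le N^CE(\V v)$. Such relations may be passed through a fixed linear map, and polynomially many of them may be added. Each operation increases $C$, and we perform only a bounded number of them in succession. A \emph{rigid motion} is an affine vector field with skew-symmetric gradient.

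\begin{lem}\label{lem:rigid}
Let $\B$ be a connected union of stiff cells, and let $\V v\in\mathcal V$ in any of the three models. There is a rigid motion $\V r$ with $\int_F\V v\doteq\int_F\V r$ whenever $F$ is a cell of $\B$ or a face of such a cell. If $\B$ has a face on $\partial\Omega$, one can take $\V r=\V 0$.
\end{lem}

\begin{proof}
In the WG model, \eqref{equiv} shows that any two unknowns on $\B$ differ by at most $CNE(\V v)$. Thus a constant $\V r$ suffices.

In the other models, Korn's inequality gives for each stiff cell $Q$ a rigid motion $\V r_Q$ with $\|\V v-\V r_Q\|_{H^1(Q)}\le CE(\V v)$. We may take $\V r_Q=\V 0$ if $Q$ has a face on $\partial\Omega$. Korn's inequality on the union of two adjacent stiff cells shows that their rigid motions differ by at most $CE(\V v)$ on these cells, and hence by at most $CNE(\V v)$ on $\Omega$. Sum along paths in $\B$, which have at most $N$ cells, and apply the trace theorem.
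\end{proof}

The following $7\times7$ pattern shows how the two lemmas interact:
\begin{equation}\label{picture}
\begin{matrix}
\sq&\sq&\sq&\sq&\sq&\sq&\sq\\
\sq&\sq&\sq&\sq&\sq&\sq&\sq\\
\sq&\mathsf c&\mathsf c&\mathsf c&\mathsf c&\mathsf c&\sq\\
\sq&\mathsf c&\mathsf P&\mathsf P&\mathsf P&\mathsf c&\sq\\
\sq&\mathsf c&\mathsf P&\mathsf a&\mathsf P&\mathsf c&\sq\\
\sq&\mathsf c&\mathsf c&\sq&\mathsf b&\sq&\sq\\
\sq&\sq&\sq&\sq&\sq&\sq&\sq
\end{matrix}
\end{equation}
The wall $\sq$ and the piston $\mathsf P$ are stiff, and $\mathsf a,\mathsf b,\mathsf c$ are three chambers. The piston meets the wall at three vertices only. These vertices separate the chambers without tying the piston to the wall. If the piston rises with unit speed, the outward fluxes through the boundaries of the chambers are $1$, $1$ and $-2$.

We shall combine devices of this kind to obtain the following property.

\begin{dfn}\label{dfn:real}
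Let $H$ be a $q\times q$ matrix with entries in $\{0,1,-1,-2\}$ and no zero column. A pattern with $N\ge q$ and marked stiff cells $Q_1,\dots,Q_q$ \emph{realizes} $H$ if the map $\V y(\V v)=(\xi_{Q_j}(\V v))_{j=1}^q$ has two properties.
\begin{enumerate}
\item[(R1)] In each of the three models, $H\V y(\V v)\doteq\V 0$ for all $\V v\in\mathcal V$.
\item[(R2)] If $H\V y=\V 0$, there is a WG field $\V v\in\mathcal V$ with $\V y(\V v)=\V y$ and $E(\V v)=0$. Its unknowns are bounded by $N^C\|\V y\|_\infty$ and vanish on all closed cells that touch $\partial\Omega$.
\end{enumerate}
\end{dfn}

\section{Realization in two dimensions}\label{sec:2d}

Two difficulties are particular to the plane. Signals have to cross, and walls that are surrounded by moving parts have to be held in place. We handle both by means of stream functions.

Denote the coordinates by $X,Y$. A field $\V v\in\mathcal V$ has zero net flux out of each cell. Hence there is a function $\psi$ on the lattice points, zero on $\partial\Omega$, with $\psi(P')-\psi(P)=\int_P^{P'}(v_1\,dY-v_2\,dX)$ for each cell edge $PP'$. The stream functions of rigid motions form the space
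\[
\mathcal R=\operatorname{span}\{1,\ X,\ Y,\ X^2+Y^2\}.
\]
Stiff bodies that meet at a vertex share the value of $\psi$ there. For affine functions, constraints of this form are familiar from scene analysis \cite{Whi}. We need two elementary facts.
\begin{enumerate}
\item[(F1)] If $\varphi\in\mathcal R$ vanishes at three points of the line $Y=Y_0$, then $\varphi$ is a multiple of $Y-Y_0$.
\item[(F2)] If $OR$ and $PP'$ are the diagonals of a square, then $\varphi(O)+\varphi(R)=\varphi(P)+\varphi(P')$ for all $\varphi\in\mathcal R$. Any four values with this relation are taken by an affine function.
\end{enumerate}

\subsection{Tiles}

A \emph{tile} is a family of connected unions of cells in $[0,L]^2$, called \emph{bodies}, any two of which meet only in isolated lattice points, called \emph{contacts}. Nine distinct bodies have special roles. Four \emph{walls} contain the four corner cells. The bodies $\B_1,\dots,\B_4$ contain the midpoints $P_1,\dots,P_4$ of the left, right, bottom and top sides, called \emph{ports}. The body $\B_5$ contains a marked cell $Q$.

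We require tiles to fit together as follows. When they are placed side by side, the walls at a common corner merge into one connected set, the two bodies at a common port meet in that point only, and no other bodies of different tiles meet. Moreover, a body that is not a wall comes within distance $3$ of a side only if it contains the port of that side.

A \emph{motion} of a tile assigns a function $\psi_\B\in\mathcal R$ to each body so that the functions agree at all contacts. With $\psi_0$ the function of the lower left wall, its \emph{signals} are
\[
\sigma_i=L^{-1}(\psi_{\B_i}-\psi_0)(P_i)\quad(1\le i\le4),\qquad \sigma_5=\int_Q\partial_Y(\psi_{\B_5}-\psi_0).
\]

\begin{lem}\label{lem:tile}
Let $\Sigma\subset\mathbb R^5$ be a subspace defined by equations with rational coefficients. For every sufficiently large multiple $L$ of a fixed integer, there is a tile with the following properties.
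\begin{enumerate}
\item[(a)] In every motion the four walls carry the same function, and $\sigma\in\Sigma$.
\item[(b)] Every $\sigma\in\Sigma$ is produced by a motion that consists of affine functions and depends linearly on $\sigma$. In this motion the walls carry the zero function, and so does $\B_i$ whenever $\sigma_i=0$.
\end{enumerate}
\end{lem}

\begin{proof}
We work in the unit square and magnify by $L$ at the end, multiplying the stream functions by $L$ as well. Put $\ell=Y-1/3$, and call the line $\ell=0$ the axis. No port lies on the axis.

\emph{Step 1: elementary equations.} Introduce variables $z_1,\dots,z_4$ for the walls and $x_1,\dots,x_5$ for the bodies $\B_i$. We want to impose
\begin{equation}\label{target}
z_1=z_2=z_3=z_4,\qquad \bigl(\ell(P_1)(x_1-z_1),\dots,\ell(P_4)(x_4-z_1),\ x_5-z_1\bigr)\in\Sigma,
\end{equation}
using only equalities $x=x'$ and midpoint equations $x+x'=2x''$. Given $x$ and $x'$, introduce new variables $t,t'$ by $x+x'=2t$ and $t'+z_1=2t$. Then $t'-z_1=(x-z_1)+(x'-z_1)$, so sums of differences can be formed. After denominators are cleared, each equation of $\Sigma$ says that two such sums are equal. Thus \eqref{target} is equivalent to a finite system of equalities and midpoint equations. Its auxiliary variables are linear functions of the original ones.

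\emph{Step 2: a plane graph.} Draw each variable as a point inside the square. Join the points $z_i$ to their corners and $x_1,\dots,x_4$ to their ports by short disjoint arcs, which no other arc will cross. For each midpoint equation, draw a small triangle whose three vertices are new variables, and let the triangle carry that equation. Require its vertices to equal the variables of the original equation. Draw all equalities as edges that avoid the triangles and have only simple crossings.

Replace each crossing by a wheel with hub $t$ and rim vertices $x,y,x',y'$, in cyclic order. Attach the four loose equality edges to the rim vertices, and let three of the four triangular faces carry the equations
\[
x+y=2t,\qquad y+x'=2t,\qquad x'+y'=2t.
\]
These say precisely that $x'=x$, $y'=y$ and $t=(x+y)/2$. This is a linear version of the standard planar crossover \cite{McC}. Finally, add edges that carry no equation, avoiding the triangles, until the graph is connected. We now have a connected plane graph whose equations are equivalent to \eqref{target}.

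\emph{Step 3: bodies and contacts.} We form a second plane graph, whose vertices will be the bodies and whose edges will be the contacts. Keep all vertices of the first graph. Replace each edge by three parallel edges, and prescribe their contact points on the axis. For an equality, add a fourth parallel edge whose contact point is off the axis.

Inside each triangle that carries an equation $x+x'=2x''$, put a new vertex. Join it once to $x$, once to $x'$ and twice to $x''$. For some $O$ on the axis and a small $\tau>0$, prescribe the contact points
\[
O+\tau(-1,1)\ \text{ with }x,\qquad O+\tau(1,1)\ \text{ with }x',\qquad O\ \text{ and }\ O+\tau(0,2)\ \text{ with }x''.
\]
These four points form a square. Choose all contact points distinct, rational and interior.

Suppose that functions in $\mathcal R$ are assigned to the vertices and agree at these contacts. Subtract $\psi_0$ from all of them. By (F1) and connectedness, each vertex $x$ of the first graph then carries a multiple of $\ell$, which we write as $x\ell$. The fourth contacts impose the equalities. By (F2), the new vertices impose the midpoint equations. So \eqref{target} holds with $z_1=0$, which is (a).

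Conversely, given $\sigma\in\Sigma$, put $z_i=0$, $x_i=\sigma_i/\ell(P_i)$ for $i\le4$, and $x_5=\sigma_5$. Compute the auxiliary variables, assign $x\ell$ to each variable $x$, and use (F2) for the new vertices. This is (b).

\emph{Step 4: cells.} Select an interior point on each edge of the second graph. There is a homeomorphism of the square that fixes the boundary and takes these finitely many points to the prescribed contact points. Apply it, and redraw all arcs as polygonal arcs. We can arrange that each arc has slope one near its contact or port, and follows a diagonal of the square near a corner.

Cut the edges at the contacts. This leaves one tree around each vertex, and different trees meet only at contacts. Magnify by a multiple $L$ of all denominators. Let the body of a vertex be the union of the closed cells that meet its tree at a point other than a contact, port or corner. Each body is connected, because all four cells at a lattice point are included whenever the tree passes through that point.

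Near a contact, the two bodies lie in opposite closed quadrants, so they meet only at the contact. The same holds at a port shared by two tiles. The walls contain the corner cells. Away from these places the trees have positive distance from each other and from the boundary, so all remaining requirements hold for large $L$. Any cell of $\B_5$ may be marked.
\end{proof}

\subsection{Assembly of the tiles}

\begin{pro}\label{pro:2d}
Every $H$ as in Definition~\ref{dfn:real} is realized by a planar pattern with $N\le Cq^2$, which can be constructed in $O(q^2)$ operations.
\end{pro}

\begin{proof}
Use a $q\times q$ array of tiles, with rows numbered from the bottom. For the tile in row $i$ and column $j$, define $\Sigma$ by
\begin{equation}\label{crossbar}
\sigma_2=\sigma_1+H_{ij}\sigma_5,\qquad
\sigma_3=\begin{cases}\sigma_5,&i>1,\\0,&i=1,\end{cases}\qquad
\sigma_4=\begin{cases}\sigma_5,&i<q,\\0,&i=q,\end{cases}
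\end{equation}
together with $\sigma_1=0$ if $j=1$ and $\sigma_2=0$ if $j=q$. Only finitely many subspaces occur. Hence Lemma~\ref{lem:tile} gives a fixed list of tiles of one size $L$, independent of $H$. Declare the cells of the bodies stiff and all other cells soft. Let $Q_j$ be the marked cell of tile $(1,j)$.

To prove (R1), let $\V v\in\mathcal V$, and treat merged walls as one body. By Lemma~\ref{lem:rigid}, each body has a function $\psi_\B\in\mathcal R$ with $\psi_\B\doteq\psi$ at its lattice points and $\int_Q\partial_Y\psi_\B\doteq\xi_Q(\V v)$ on its cells. We take $\psi_\B=0$ for the walls at $\partial\Omega$. For functions in $\mathcal R$, the relation $\doteq$ on one cell implies the same relation on all of $\Omega$, for values and gradients.

The motions of a tile form the kernel of the linear map that lists the mismatches at its contacts. There are only finitely many such maps. Hence each tile has an exact motion whose functions are $\doteq\psi_\B$. By Lemma~\ref{lem:tile}(a), the functions of the four walls of any tile agree in the sense of $\doteq$. Adding these relations from the bottom row upward gives $\psi_\B\doteq0$ for every wall.

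The signals of the exact motions therefore satisfy $\sigma_k\doteq\psi(P_k)/L$ for $k\le4$, and $\sigma_5\doteq y_j(\V v)$ in tile $(1,j)$. In particular, neighboring tiles have nearly equal signals at their common port. By \eqref{crossbar}, $\sigma_5\doteq y_j(\V v)$ throughout column $j$. Summing the first equation of \eqref{crossbar} along row $i$ gives $(H\V y(\V v))_i\doteq0$.

To prove (R2), let $H\V y=\V 0$. In tile $(i,j)$ take $\sigma_5=y_j$ and $\sigma_1=\sum_{k<j}H_{ik}y_k$, and define the other signals by \eqref{crossbar}. Lemma~\ref{lem:tile}(b) gives affine functions $\psi_\B$ that agree wherever two bodies meet. Their values and gradients on the bodies are bounded by $Cq\|\V y\|_\infty$. They vanish for all bodies within distance $3$ of $\partial\Omega$.

Set $\psi=\psi_\B$ at the lattice points of $\B$, and $\psi=0$ at all other lattice points. Give all unknowns on $\B$ the value $(\partial_Y\psi_\B,-\partial_X\psi_\B)$. On every other mesh edge, choose the normal component whose flux is the difference of $\psi$ along the edge. Set the remaining unknowns to zero. All fluxes are now differences of $\psi$, so $B\V v=\V 0$. The other assertions of (R2) hold by construction.
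\end{proof}

\section{Realization in three dimensions}\label{sec:3d}

In space there are no crossings, and sparse matrices can be laid out more compactly. We use a theorem of Eades, Symvonis and Whitesides \cite{ESW}. A graph with $k$ vertices and maximum degree at most six can be drawn, in $O(k^{3/2})$ operations, in a cube of side $O(\sqrt k)$. In this drawing the vertices are lattice points and the edges are lattice paths that meet only at common endpoints.

\begin{pro}\label{pro:3d}
Every $H$ as in Definition~\ref{dfn:real} with $s$ nonzero entries is realized by a three-dimensional pattern with $N\le Cs^{3/2}$, which can be constructed in $O(s^{3/2})$ operations.
\end{pro}

\begin{proof}
\emph{Step 1: a piston.} Label the cells by integer triples. Let the \emph{cavity} be the cube $\{-4,\dots,4\}^3$. The stiff \emph{piston} consists of the cube $\{-3,\dots,3\}^3$ and the seven \emph{studs}
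\[
(0,0,4),\ (2,0,4),\ (0,2,4),\qquad (0,4,0),\ (2,4,0),\qquad (4,0,0),\ (4,2,0).
\]
The rest of the cavity is soft and connected, and we call it the \emph{jacket}. Each stud has one face on the boundary of the cavity, and the cell beyond that face is soft. For the first five studs, that cell is a chamber by itself. The cells $(5,0,0)$ and $(5,2,0)$ beyond the last two studs begin soft pipes $\mathsf a$ and $\mathsf b$. A third pipe $\mathsf c$ leaves the jacket at $(-5,0,0)$. All other cells around the cavity belong to a stiff \emph{wall}. Thus the piston has no face in common with the wall, and the cells beyond the studs have none in common with the jacket.

Let $\V r$ be a rigid motion with zero flux through the outer faces of the first five studs. Its component $r_3$ is an affine function of the first two coordinates that vanishes at three noncollinear points, so $r_3=0$. Then $r_2$ depends only on the first coordinate and vanishes at two different values of it, so $r_2=0$. Hence $\V r=(t,0,0)$. This motion delivers the fluxes $t$, $t$ and $-2t$ to the chambers that contain $\mathsf a$, $\mathsf b$ and $\mathsf c$.

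\emph{Step 2: the connections.} Write each row of $H\V y$ as a sum of terms $\pm y_j$, counting an entry $-2$ as two terms. Create one chamber for each nonzero row, and one further chamber called the \emph{reservoir}.

If $y_j$ occurs in $k$ terms, take a chain of $2k$ pistons. Join pipe $\mathsf b$ of each piston to pipe $\mathsf a$ of the next, and join the two pipes at the ends of the chain to the reservoir. The compatibility conditions of the joining pipes say that the velocities along the chain are $y_j,-y_j,y_j,\dots$, where $y_j$ denotes the first one. For the $l$th term, join pipe $\mathsf c$ of piston $2l-1$ to the chamber of its row if the sign is positive, and that of piston $2l$ if it is negative. Join all remaining pipes $\mathsf c$ to the reservoir.

The chamber of row $i$ then receives the flux $-2(H\V y)_i$. The three fluxes of each piston sum to zero, so the condition for the reservoir follows from the others. Let $Q_j$ be a cell of the first piston in chain $j$.

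\emph{Step 3: the layout.} Represent each chamber of Step~2 by a path with one vertex for each attached pipe, and each piston by a vertex joined to three of these vertices. This graph has $O(s)$ vertices and maximum degree three. Draw it by the theorem quoted above, and magnify the drawing by a large fixed even factor.

Clear a cube of fixed size around each piston vertex, and put the device of Step~1 at its center. Inside that cube, join the three pipes to the three incoming edges by disjoint paths in the lattice $(2\mathbb Z)^3$. Keep these paths away from the cavity and its five small chambers, apart from their initial segments. There are only finitely many cases, and each can be routed if the cube is large enough. Declare the cells along all paths soft, leave a margin at $\partial\Omega$, and assign all remaining cells to the wall.

Disjoint paths in $(2\mathbb Z)^3$ have no common face, so the chambers are as intended. The wall is connected. Indeed, the cells outside the cavities with at most one even coordinate all belong to it and form a connected set. Every other wall cell reaches that set in at most two steps within the wall.

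\emph{Step 4: verification.} Let $\V v\in\mathcal V$. Lemma~\ref{lem:rigid} applies with $\V r=\V 0$ on the wall, and with some rigid motion on each piston. The net flux of $\V v$ out of every chamber is zero. For the one-cell chambers, Step~1 then gives $\V r\doteq(t,0,0)$ on each piston. For the other chambers, the equations of Step~2 hold in the sense of $\doteq$. Adding them along the chains gives (R1).

If $H\V y=\V 0$, give the pistons the velocities $(\pm y_j,0,0)$ of Step~2 and the wall the velocity zero. This is consistent, since no two of these bodies share a facet. Every chamber satisfies its compatibility condition, so Lemma~\ref{lem:compat} completes the field. This proves (R2).
\end{proof}

\section{Finite contrast and the cost of Stokes solvers}\label{sec:main}

The fields in (R2) let stiff bodies move independently while they touch. An $H^1$ field cannot do this exactly. The next lemma shows that it can do so approximately, at a cost of order $\sqrt\Lambda$. This is small compared with the cost $\Lambda$ of violating a compatibility condition. The same square root is known for the conductance of a corner in a checkerboard \cite{Kel}.

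\begin{lem}\label{lem:lift}
Let $\V v_h$ be a WG field with $B\V v_h=\V 0$ and $E(\V v_h)=0$ that vanishes on all closed cells touching $\partial\Omega$. Suppose that its unknowns are bounded by $U\ge1$, and that $\xi_Q(\V v_h)=1$ for a stiff cell $Q$. Then there is a divergence-free $\bar{\V v}\in H_0^1(\Omega)^d$ with
\[
\xi_Q(\bar{\V v})\ge\tfrac12,\qquad \int_\Omega\mu|\nabla\bar{\V v}|^2\le CNU^3\sqrt\Lambda .
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{thm}\label{thm:main}
Let $G\in\mathbb R^{n\times n}$ and $\V g\in\mathbb R^n$ have entries in $2^{-b}\mathbb Z\cap(-1,1)$, where $b\ge1$. Let $m\ge n$ bound the number of nonzero entries of $G$. There is a pattern with marked cells $Q_0,\dots,Q_n$ and
\[
N\le C(nb)^2\quad\text{if }d=2,\qquad\qquad N\le C(mb)^{3/2}\quad\text{if }d=3,
\]
which can be constructed in a number of operations of the same order and has the following property. Take any $\Lambda\ge1$ and any of the three models. Let $\V u$ be the velocity for the force $\V f=\V e_1$ on $Q_0$ and $\V f=\V 0$ elsewhere. Put $\xi_j=\xi_{Q_j}(\V u)$ and $\boldsymbol\xi=(\xi_1,\dots,\xi_n)^T$. Then $\xi_0\ge0$ and
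\begin{equation}\label{main1}
\|G\boldsymbol\xi-\xi_0\V g\|_\infty\le N^C(\xi_0/\Lambda)^{1/2}.
\end{equation}
If $G\V x=\V g$ for some $\V x$, and $\Theta=\max(1,\|\V x\|_\infty)$, then
\begin{equation}\label{main2}
\xi_0\ge(N\Theta)^{-C}\Lambda^{-1/2}\qquad\text{and}\qquad \bigl\|G(\boldsymbol\xi/\xi_0)-\V g\bigr\|_\infty\le(N\Theta)^{C}\Lambda^{-1/4}.
\end{equation}
\end{thm}

\begin{proof}
Number the columns of $[-\V g,\ G]$ by $j=0,\dots,n$. Write its entries as $\sum_{k=1}^bc_{ijk}2^{-k}$ with $c_{ijk}\in\{0,\pm1\}$. In the $q=(n+1)(b+1)$ unknowns $y_{jk}$, $0\le k\le b$, consider the equations
\[
y_{j,k-1}-2y_{jk}=0\quad(0\le j\le n,\ 1\le k\le b),\qquad \sum_{j,k}c_{ijk}y_{jk}=0\quad(1\le i\le n).
\]
With one zero row added, they define a matrix $H$ as in Definition~\ref{dfn:real} with $O(mb)$ nonzero entries. Realize $H$ by Proposition~\ref{pro:2d} or~\ref{pro:3d}, and let $Q_j$ now denote the marked cell of $y_{j0}$.

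By (R1), the vector $\V y(\V u)$ satisfies these equations in the sense of $\doteq$. The first group gives $y_{jk}(\V u)\doteq2^{-k}\xi_j$, and the second group then gives $G\boldsymbol\xi\doteq\xi_0\V g$. Taking $\V v=\V u$ in \eqref{weak} yields $\xi_0=a(\V u,\V u)\ge\Lambda E(\V u)^2$. This proves \eqref{main1}.

Suppose that $G\V x=\V g$, and put $x_0=1$. Apply (R2) to $y_{jk}=2^{-k}x_j$. In the two continuous models, apply Lemma~\ref{lem:lift} to the resulting field. In each model we obtain $\V v\in\mathcal V$ with $\xi_{Q_0}(\V v)\ge1/2$ and $a(\V v,\V v)\le(N\Theta)^C\sqrt\Lambda$. By \eqref{weak} and the Cauchy--Schwarz inequality,
\[
\tfrac14\le a(\V u,\V v)^2\le\xi_0\,a(\V v,\V v).
\]
This is the first inequality in \eqref{main2}. The second follows on dividing \eqref{main1} by $\xi_0$.
\end{proof}

We measure cost by the number of arithmetic operations and comparisons. A \emph{solver with exponent} $\alpha\ge1$, for one of the three models, receives a pattern, a contrast $\Lambda$, a cell on which the force $\V e_1$ acts, and a tolerance $\eta\in(0,1)$. It returns the cell means of the velocity with absolute error at most $\eta$. Its cost is $O(N^\alpha)$ times a fixed power of $\log(N\Lambda/\eta)$.

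\begin{cor}\label{cor:cost}
Suppose that one of the three models has a solver with exponent $\alpha$ in dimension $d$. Let $G$ be any nonsingular real matrix of order $n$ with $m$ nonzero entries, and let a bound $\kappa\ge\|G\|_\infty\|G^{-1}\|_\infty$ be given. Then $G\V x=\V g$ can be solved with relative error $\epsilon\in(0,1/2)$ in the maximum norm at cost
\[
O(n^{2\alpha})\quad\text{if }d=2,\qquad\qquad O(m^{3\alpha/2})\quad\text{if }d=3,
\]
times a fixed power of $\log(n\kappa/\epsilon)$. One call of the solver suffices.
\end{cor}

\begin{proof}
We may assume that $\|G\|_\infty=\|\V g\|_\infty=1/2$, so that $1\le\|\V x\|_\infty\le\kappa$. Truncate the entries to $b=O(\log(n\kappa/\epsilon))$ binary digits. This changes $\V x$ by at most $\epsilon/3$ and keeps $\|G^{-1}\|_\infty\le4\kappa$. Construct the pattern of Theorem~\ref{thm:main}, and let $\Lambda$ be a sufficiently large fixed power of $N\kappa/\epsilon$. By \eqref{main2}, $\boldsymbol\xi/\xi_0$ is within $\epsilon/3$ of the solution of the truncated system. By the lower bound on $\xi_0$, a tolerance $\eta=(N\kappa/\epsilon)^{-C}$ suffices to compute this quotient within $\epsilon/3$.
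\end{proof}

For the planar WG scheme the corollary matches a known upper bound. A penalty formulation gives a positive definite matrix with the sparsity of the mesh. Nested dissection therefore reaches any accuracy in $O(N^{3/2})$ operations, and in $O(N^{\omega/2})$ operations if matrices can be multiplied with exponent $\omega>2$ \cite{Geo,LRT}. Any smaller exponent for Stokes flow would give an exponent below $\omega$ for dense systems. For example, a solver with exponent $1.4$ would already beat Strassen's exponent $\log_27$. A nearly linear solver would handle dense systems in nearly the time needed to read them.

In three dimensions, any $\alpha<4/3$ would give a subquadratic algorithm for all polynomially conditioned systems with $O(n)$ nonzero entries. We know of no such algorithm; see \cite{PV} for background on this problem.

Even a rough value of one scalar carries nontrivial information. The number $\xi_0=a(\V u,\V u)$ is the dissipated power. If $\|G\V x-\V g\|_\infty\ge\delta>0$ for all $\V x$, then \eqref{main1} gives $\xi_0\le N^C\delta^{-2}\Lambda^{-1}$. Compare this with \eqref{main2}. For $\Lambda$ a large fixed power of $N\Theta/\delta$, knowing the power within a factor $\Lambda^{1/8}$ distinguishes such systems from those that have a solution of norm at most $\Theta$.

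\section{Block Schur complement preconditioning}\label{sec:prec}

We return to the regularized WG system \eqref{system}. For a symmetric positive definite matrix $\hat S$, let $\mathcal K$ be the ratio of the extreme eigenvalues of $\hat S^{-1}S$. We scale $\hat S$ so that
\begin{equation}\label{scale}
\mathcal K^{-1}\hat S\le S\le\hat S .
\end{equation}

\subsection{General preconditioners}

The next result shows that the whole difficulty lies in the Schur complement.

\begin{pro}\label{pro:minres}
Suppose that for every pattern and contrast one can set up, at cost $W$, a choice of $\rho$, $\V w$ and $\hat S$ satisfying \eqref{scale}, and can apply $\hat S^{-1}$ at cost $W$. Suppose also that $(N+W)\sqrt{\mathcal K}$ is $O(N^\alpha)$ times a fixed power of $\log(N\Lambda)$. Then the conclusion of Corollary~\ref{cor:cost} holds, with a randomized algorithm.
\end{pro}

\begin{proof}
By \eqref{equiv}, $A$ is spectrally equivalent to a symmetric diagonally dominant matrix with $O(N)$ nonzero entries, uniformly in $\mu$. For such a matrix, the randomized algorithm of \cite{ST} provides a symmetric linear operator within a constant factor of its inverse. Setup and application cost $O(N\log^CN)$. Thus we can apply $\hat A^{-1}$ at this cost for some $\hat A$ with $c\hat A\le A\le\hat A$.

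Use the preconditioner $\mathcal P=\operatorname{diag}(\hat A,\hat S)$. The quadratic form of \eqref{system} is bounded in modulus by $2\V u^TA\V u+\V p^TS\V p$. On the subspace $\V p=\V 0$ it is at least $c$ times the form of $\mathcal P$. On the subspace $\V u=A^{-1}B^T\V p$ it equals $-\V p^TS\V p$, while the form of $\mathcal P$ is at most $(\mathcal K+1/c)\V p^TS\V p$. By the Courant--Fischer theorem, the preconditioned eigenvalues lie in
\[
[-2,\ -(\mathcal K+1/c)^{-1}]\cup[c,\ 2].
\]
Enlarge these intervals outward to equal length. The standard two-interval bound \cite[Section~3.1]{Gre} shows that MINRES halves the residual, in the $\mathcal P^{-1}$-norm, within every $O(\sqrt{\mathcal K})$ steps.

The error in the $\mathcal P$-norm is at most $C\mathcal K$ times this residual. Since $\mu\ge1$, \eqref{equiv} gives $\|\V v\|_\infty\le C\sqrt N\,(\V v^TA\V v)^{1/2}$, and so the initial residual is at most $C\sqrt N$. Hence $O(\sqrt{\mathcal K}\log(N\mathcal K/\eta))$ steps give the velocity within $\eta$. This is a solver with exponent $\alpha$.
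\end{proof}

\subsection{Mass matrices, graph Laplacians and low-rank corrections}

Let $\mathcal L$ be the Laplacian of a connected graph with positive weights, whose nodes include the $N$ elements. Additional nodes and arbitrary edges are allowed. Extend vectors $\V z\perp\V 1$ by zero on the additional nodes, and call $\V z^T\mathcal L^\dagger\V z$ a \emph{network form}. It is the least energy of an electric current with sources $\V z$. The inverse of any positive diagonal matrix gives a network form, by means of a star graph.

We say that $\hat S$ has \emph{type} $(J,r)$ if, on $\V 1^\perp$, the form $\V z^T\hat S^{-1}\V z$ is a sum of $J\ge1$ network forms and one quadratic form of rank at most $r$ and of either sign. The Schur complement approximations of \cite{HW} have type $(1,1)$, also when the mass matrix is weighted. Adding a solve with a weighted graph Laplacian of the mesh, in the spirit of \cite{Sande,Xin}, increases $J$ by one. An additive coarse correction increases $r$ by the dimension of the coarse space.

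\begin{thm}\label{thm:network}
Let $d=2$, let $M$ be a multiple of $7$, and repeat the pattern \eqref{picture} periodically. There is an absolute constant $c>0$ such that, for all $\Lambda\ge1$, all admissible $\rho$ and $\V w$, and every $\hat S$ of type $(J,r)$ with $Jr\le cN$,
\[
\mathcal K\ge c\Lambda .
\]
\end{thm}

\begin{proof}
There are $\nu=N/98$ blocks. In block $i$, select one element in each chamber, and let $\V e_{\mathsf a},\V e_{\mathsf b},\V e_{\mathsf c}$ be their coordinate vectors. Put
\[
\V z_i=\V e_{\mathsf a}+\V e_{\mathsf b}-2\V e_{\mathsf c},\qquad \V z_i'=\V e_{\mathsf a}-\V e_{\mathsf b},\qquad \V z(\V t)=\sum_it_i\V z_i,\qquad \V z'(\V t)=\sum_it_i\V z_i' .
\]
We claim that
\begin{equation}\label{two}
\V z(\V t)^TS^{-1}\V z(\V t)\le C|\V t|^2,\qquad \V z'(\V t)^TS^{-1}\V z'(\V t)\ge c\Lambda|\V t|^2 .
\end{equation}
For the first bound, keep the wall at rest and raise piston $i$ with speed $t_i$. Complete the field in each chamber by Lemma~\ref{lem:compat}, and use \eqref{dual}.

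For the second, let $B\V v=\V z'(\V t)$, and let $E_i$ be the norm of $\nabla_w\V v$ over the stiff cells of block $i$. By \eqref{equiv}, $\V v$ is within $CE_i$ of one constant on the piston and of another on the wall of that block. For exact constants, the fluxes out of $\mathsf a$ and $\mathsf b$ both equal the relative vertical velocity. The actual fluxes are $t_i$ and $-t_i$, so $|t_i|\le CE_i$. Summing the squares and using \eqref{dual} proves \eqref{two}.

Let $\mathcal Q$ be the sum of the $J$ network forms. By \eqref{scale} and \eqref{two}, the Gram matrix of the vectors $\V z_i$ in $\mathcal Q$ has at most $r$ eigenvalues larger than $C$. We use a theorem of Guruswami and Sinop \cite{GS}. From any finite family of vectors one can select $2r$ such that the sum of squared distances of the family to their span is at most twice the sum of all but the $r$ largest Gram eigenvalues. Hence there is a set $I$ of $2r$ blocks with
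\[
\sum_i\operatorname{dist}_{\mathcal Q}\bigl(\V z_i,\ \operatorname{span}\{\V z_k:k\in I\}\bigr)^2\le C\nu .
\]

In each of the $J$ graphs, merge the three selected nodes of every block in $I$. Let $\mathcal Q'$ be the sum of the resulting forms. Merging two nodes amounts to minimizing over a free current between them, so it lowers a network form by a form of rank at most one. Thus $\mathcal Q'\le\mathcal Q$, the difference has rank at most $4Jr$, and $\mathcal Q'(\V z_k)=0$ for $k\in I$. It follows that $\sum_i\mathcal Q'(\V z_i)\le C\nu$.

Let $R_{\mathsf{ab}}=\mathcal Q'(\V e_{\mathsf a}-\V e_{\mathsf b})$, and define $R_{\mathsf{ac}}$ and $R_{\mathsf{bc}}$ likewise. These are sums of effective resistances, so they obey the triangle inequality \cite{KR}. By the parallelogram law,
\[
\mathcal Q'(\V z_i)=2R_{\mathsf{ac}}+2R_{\mathsf{bc}}-R_{\mathsf{ab}}\ge R_{\mathsf{ab}}=\mathcal Q'(\V z_i').
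\]
Hence the nonnegative form $\V t\mapsto\mathcal Q'(\V z'(\V t))$ has trace at most $C\nu$.

On a subspace of dimension at least $\nu-5Jr\ge\nu/2$, this form equals $\V z'(\V t)^T\hat S^{-1}\V z'(\V t)$. By \eqref{scale} and \eqref{two}, it is at least $c\Lambda\mathcal K^{-1}|\V t|^2$ there. Therefore $c\Lambda\nu/(2\mathcal K)\le C\nu$, which proves the theorem.
\end{proof}

The order $\Lambda$ is sharp. Since $1\le\mu\le\Lambda$, the constant-viscosity bounds in \cite{HW} give $\mathcal K\le C\Lambda$ for the unweighted mass matrix, with $\rho=1$ and $\V w$ the constant unit vector. On this pattern, therefore, no choice of weights, graphs or low-rank terms allowed by the theorem improves on the plain mass matrix by more than a constant factor.

\section{Conclusions}\label{sec:concl}

A Stokes problem with constant viscosity has one compatibility condition, and a rank-one term removes the resulting singularity. With two viscosities, each enclosed soft region contributes a condition of its own. We have shown that these conditions can form an arbitrary linear system, both for the WG scheme on a uniform mesh and for the differential equation. A nearly linear solver for all two-phase patterns, with polylogarithmic dependence on contrast and accuracy, would therefore solve all polynomially conditioned dense systems in nearly quadratic time. For preconditioners that add mass and graph Laplacian solves, the failure of viscosity-robustness for the planar WG scheme holds without any complexity hypothesis.

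These are worst-case results. The constants in Theorem~\ref{thm:main} are large and have not been optimized. All patterns rely on stiff cells that meet only at vertices or edges, and we make no claim for viscosities without such contacts. Theorem~\ref{thm:network} does not cover BFBT or augmented Lagrangian methods, although Corollary~\ref{cor:cost} applies to them. Whether excluding such contacts is enough for a nearly linear, viscosity-robust solver is left open.

\appendix
\section{Proof of Lemma~\ref{lem:lift}}\label{app}

Let $\Gamma$ be the union of the $(d-2)$-dimensional faces of the elements, and let $\delta(x)=\operatorname{dist}(x,\Gamma)$. We first build a divergence-free field that is singular only on $\Gamma$. We then average its mollifications over many scales.

\emph{The singular field.} Let $K$ have barycentric coordinates $\lambda_0,\dots,\lambda_d$ and facets $e_i=\{\lambda_i=0\}$. Note that $\delta\le C(\lambda_i+\lambda_j)$ in $K$ for $i\ne j$. Since $B\V v_h=\V 0$, the field $R_h\V v_h$ is a constant $\V c_K$ on $K$. The vector $\V t_i=(\V v_h)^\partial_{e_i}-\V c_K$ is tangent to $e_i$.

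Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1/2,\infty)$. In $K$, put
\[
\phi_i=\lambda_i\prod_{j\ne i}\chi(\lambda_i/\lambda_j),\qquad \V m_i=\frac{\nabla\lambda_i}{|\nabla\lambda_i|^2},\qquad
\V v=\V c_K+\sum_{i=0}^d\bigl[(\V m_i\cdot\nabla\phi_i)\,\V t_i-(\V t_i\cdot\nabla\phi_i)\,\V m_i\bigr].
\]
Each bracket is divergence-free. In the region
\begin{equation}\label{cone}
\lambda_i<\tfrac14\min_{j\ne i}\lambda_j
\end{equation}
we have $\phi_i=\lambda_i$ and $\phi_j=0$ for $j\ne i$, so $\V v=(\V v_h)^\partial_{e_i}$ there. The same holds on the other side of $e_i$. Thus $\V v$ is smooth off $\Gamma$.

The derivatives of $\chi(\lambda_i/\lambda_j)$ vanish unless $2\lambda_i\le\lambda_j\le4\lambda_i$. In that case those of order $k\le2$ are $O(\lambda_i^{-k})$, and $\delta\le C\lambda_i$. Therefore
\[
|\V v|\le CU,\qquad |\nabla\V v|\le CU/\delta .
\]
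Since $\V v$ is bounded and $\Gamma$ has codimension two, $\V v$ is divergence-free in the sense of distributions. It vanishes on the cells that touch $\partial\Omega$, and we extend it by zero.

On a stiff element all $\V t_i$ vanish, by \eqref{equiv}, so $\V v$ is constant there. Moreover,
\begin{equation}\label{ball}
\nabla\V v=0\ \text{ on the ball of radius }c\,\delta(x)\text{ about any point }x\text{ of a stiff element.}
\end{equation}
To see this, take a point of the ball that lies in another element. Its smallest barycentric coordinate is at most $Cc\,\delta(x)$. Its second smallest is at least a fixed multiple of $\delta(x)$. For small $c$ the point thus lies in a region \eqref{cone}.

\emph{Averaging.} Let $\V v_r$ be the convolution of $\V v$ with a standard mollifier of radius $r$. Then $|\nabla\V v_r|\le CU/\max(r,\delta)$. By \eqref{ball}, $\nabla\V v_r(x)=0$ at stiff points with $r<c\,\delta(x)$. With a small absolute constant $c_0$, put
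\[
T=\sqrt\Lambda,\qquad r_0=c_0/U,\qquad r_1=r_0e^{-T},\qquad \bar{\V v}=\frac1T\int_{r_1}^{r_0}\V v_r\,\frac{dr}{r}.
\]
This field is smooth, divergence-free and compactly supported in $\Omega$. Integrating the bounds for $\nabla\V v_r$ gives
\[
|\nabla\bar{\V v}|\le\frac{CU}{\max(\delta,r_1)}\ \text{ everywhere},\qquad |\nabla\bar{\V v}|\le\frac{CU}{T\max(\delta,r_1)}\ \text{ on stiff cells}.
\]
Since $\Lambda=T^2$ and $\Gamma$ has codimension two,
\[
\int_\Omega\mu|\nabla\bar{\V v}|^2\le CU^2\int_\Omega\frac{dx}{\max(\delta,r_1)^2}\le CNU^2\log(2/r_1)\le CNU^3\sqrt\Lambda .
\]
Finally, $\V v$ is constant on $Q$, with first component $1$. Hence $\bar{\V v}=\V v$ at all points of $Q$ farther than $r_0$ from $\partial Q$, and $|\xi_Q(\bar{\V v})-1|\le CUr_0\le1/2$ for small $c_0$. \qed

\end{document}
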